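# A SHORT PROOF OF KATZ'S THEOREM ON INFINITELY REPEATABLE GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [3] determined the closed convex sets toward which a player who sees his vector payoffs can drive their average in a repeated finite game. Katz [5] considered a player who sees only a random signal. His principal result, Theorem 4 below, is that Blackwell's criterion for convex sets remains valid when the signal distributions belonging to the different pairs of moves are linearly independent. This note gives a short proof of that theorem from first principles. The same tools prove the other three theorems of [5], whose numbering is kept.

The game is specified by points $g(i,j)\in\mathbb R^N$ and by an $rs\times t$ matrix

$$\mathscr I=\|e_{(i,j),k}\|,\qquad 1\le i\le r,\quad 1\le j\le s,\quad 1\le k\le t,$$

whose rows are probability vectors. Let $P$ and $Q$ be the sets of probability vectors in $\mathbb R^r$ and $\mathbb R^s$. At play $n$, players I and II independently draw moves $i_n$ and $j_n$ from distributions $p_n\in P$ and $q_n\in Q$. The payoff is $Y_n=g(i_n,j_n)$, and a signal $a_n$ is drawn from row $(i_n,j_n)$ of $\mathscr I$. A strategy for I gives $p_n$ as a function of $a_1,\dots,a_{n-1}$ alone, so he may not consult even his own earlier moves. A strategy for II is a sequence $\{q_n\}$.

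A bar denotes the average of the first $n$ terms of a sequence. Throughout, $S$ is a nonempty closed subset of $C_G$, the convex hull of the points $g(i,j)$. It is *approachable* if I has a strategy under which the distance $d(\bar Y_n,S)$ tends to zero with probability one, whatever the strategy of II. Put $g(p,q)=\sum_{i,j}p_iq_jg(i,j)$, identify a move with the distribution concentrated on it, and let

$$R(p)=\{g(p,q):q\in Q\},\qquad T(q)=\{g(p,q):p\in P\}.$$

Katz proves Theorem 4 by passing through two auxiliary games and then invoking Blackwell's theorem and a stability theorem for dependent variables. General signals, for a player who remembers his moves, have since been treated by longer arguments; see Perchet [6]. The shortest route to Theorem 4 that I can assemble from the literature has three steps: replace the payoff by an unbiased estimate, prove Blackwell's theorem for the estimates, and return to the payoffs by a martingale strong law (compare [7, § 1.3.1]). The middle step, as given in [7, Theorems 1.1 and 1.3], uses projection on a convex set, the minimax theorem, an auxiliary supermartingale and Doob's inequality. Bernstein and Shimkin [2] remove the projection by tracking a sequence of target points in $S$. They assume that II's moves are seen, and they still need a saddle point at each play and martingale theory at the end.

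The proof below tracks target points as in [2], with two savings. First, the mixed move and the target come together from one minimization, so that no saddle point, separation theorem or fixed point theorem is invoked. Second, the inequality that steers the play is required only in expectation. Steering and estimation then become instances of one second-moment calculation, which replaces both the supermartingale argument and the martingale strong law. Apart from linear algebra, compactness and conditioning on finite histories, the only fact assumed is that a series of nonnegative random variables with summable expectations converges with probability one.

The separate devices are not new. Unbiased estimation from signals is implicit in Katz's inversion of $\mathscr I$ and is used for prediction by Piccolboni and Schindelhauer [8]. Lemma 1 joins Blackwell's quadratic estimate, in the form found in [2] and [1, Lemma 3.2], to Rajchman's passage through the perfect squares [9]. Lemma 2 is the statement for which the minimax theorem is usually quoted. Its direct proof uses the sum of squared positive parts, a device of Brown and von Neumann [4]. The contribution here is an arrangement in which nothing more is needed.

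The two lemmas are in § 2. Sections 3 and 4 treat the cases in which the signals say nothing, and everything, about II's moves. Section 5 proves the principal theorem and can be read directly after § 2.

**2. Two lemmas.** The first is a strong law with a one-sided hypothesis.

LEMMA 1. *Let $X_1,X_2,\dots$ be random vectors in $\mathbb R^N$ with $|X_n|\le c$, and put $Z_0=0$, $Z_n=X_1+\dots+X_n$. If $E(Z_{n-1}\cdot X_n)\le0$ for every $n$, then $E|Z_n|^2\le c^2n$, and $Z_n/n\to0$ with probability one.*

*Proof.* Expanding the square gives $E|Z_n|^2\le E|Z_{n-1}|^2+c^2$, and hence the first assertion. Therefore $\sum_m E|Z_{m^2}/m^2|^2\le\sum_m c^2/m^2<\infty$, so $Z_{m^2}/m^2\to0$ with probability one. Finally, if $m^2\le n<(m+1)^2$, then $n-m^2\le 2m$ and

$$|Z_n|/n\le |Z_{m^2}|/m^2+2c/m.\qquad\blacksquare$$

Write $E_n$ for expectation conditional on all moves and signals before play $n$. In every application $X_n$ is determined by the first $n$ plays. The condition on $E(Z_{n-1}\cdot X_n)$ then holds if $Z_{n-1}\cdot E_nX_n\le0$, and in particular if $E_nX_n=0$.

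For example, suppose that II uses the same $q$ at every play, and let $\pi_n\in P$ be the empirical distribution of $i_1,\dots,i_n$. Taking $X_n=Y_n-g(i_n,q)$ shows that, under any strategy of I,

$$\bar Y_n-g(\pi_n,q)\to0\quad\text{with probability one.}\tag{1}$$

LEMMA 2. *Suppose that $S$ is convex and meets every $T(q)$. Then for each $z\in\mathbb R^N$ there are $p\in P$ and $y\in S$ such that*

$$z\cdot(g(p,j)-y)\le0,\qquad j=1,\dots,s.\tag{2}$$

*Proof.* As $(p,y)$ ranges over $P\times S$, the vector formed by the $s$ left sides of (2) ranges over a compact convex set $U\subset\mathbb R^s$. Every $q\in Q$ is orthogonal to some member of $U$, since by hypothesis we can choose $(p,y)$ with $y=g(p,q)$.

Let $u^+$ denote the coordinatewise positive part of $u$, and choose $u\in U$ minimizing $|u^+|$. Being a multiple of a member of $Q$, the vector $u^+$ is orthogonal to some $v\in U$. For $0<\varepsilon<1$ the point $(1-\varepsilon)u+\varepsilon v$ lies in $U$ and is coordinatewise at most $(1-\varepsilon)u^++\varepsilon v$. Hence

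$$|u^+|^2\le\big|((1-\varepsilon)u+\varepsilon v)^+\big|^2\le|(1-\varepsilon)u^++\varepsilon v|^2=(1-\varepsilon)^2|u^+|^2+\varepsilon^2|v|^2 .$$

Thus $(2-\varepsilon)|u^+|^2\le\varepsilon|v|^2$. Letting $\varepsilon\to0$ gives $u^+=0$, which is (2). $\blacksquare$

**3. Signals independent of player II's move.** In the first case of [5] the $s$ rows of $\mathscr I$ belonging to each fixed $i$ form a matrix of rank one. Since they are probability vectors, they are equal.

THEOREM 1. *Suppose that $e_{(i,j),k}$ does not depend on $j$. Then $S$ is approachable exactly when it contains one of the sets $R(p)$.*

*Proof.* If $R(p)\subseteq S$, let I always use $p$. Lemma 1, applied to $Y_n-g(p,q_n)$, gives $\bar Y_n-g(p,\bar q_n)\to0$ with probability one, and $g(p,\bar q_n)\in S$.

Conversely, fix a strategy with which I approaches $S$. Given the past, the probability that $(i_n,a_n)=(i,k)$ is $(p_n)_i\,e_{(i,1),k}$, and $p_n$ depends only on earlier signals. The sequence $\{i_n\}$ therefore has the same law against every strategy of II. By (1), for each $q$ the event

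$$d(g(\pi_n,q),S)\to0$$

has probability one under this common law. Choose one sequence $\{i_n\}$ for which it occurs for all the countably many $q$ with rational coordinates, and let $p$ be a limit point of the corresponding $\pi_n$. Since $S$ is closed, $g(p,q)\in S$ for all rational $q$, and hence for all $q\in Q$. $\blacksquare$

**4. Signals that reveal player II's move.** Say that *the signal reveals II's move* if rows $(i,j)$ and $(u,v)$ of $\mathscr I$ have disjoint supports whenever $v\ne j$. This is the orthogonality condition used in [5, § 3]. It is printed there with $u\ne i$, but the proof, which recovers $j_n$ from $a_n$, shows that $v\ne j$ is meant. The accompanying rank conditions will not be needed.

THEOREM 2. *Suppose that the signal reveals II's move. Suppose also that for each $x\in C_G\setminus S$ there are a point $y\in S$ nearest to $x$ and a $p\in P$ such that $(x-y)\cdot(w-y)\le0$ for all $w\in R(p)$. Then $S$ is approachable.*

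*Proof.* This is Blackwell's argument. Assign such a pair $(p,y)$ to each $x\in C_G$, taking $y=x$ and any $p$ when $x\in S$. After play $n$, player I can compute $V_n=g(p_n,j_n)\in C_G$. Let $p_1$ be arbitrary, and let $(p_{n+1},y)$ be the pair assigned to $\bar V_n$. If $D_n=n\,d(\bar V_n,S)$ and $c$ is the diameter of $C_G$, then $D_1\le c$ and

$$D_{n+1}^2\le|n(\bar V_n-y)+(V_{n+1}-y)|^2\le D_n^2+c^2 .$$

So $d(\bar V_n,S)\le c/\sqrt n$. Since $E_n(Y_n-V_n)=0$, Lemma 1 gives $\bar Y_n-\bar V_n\to0$ with probability one. $\blacksquare$

THEOREM 3. *Suppose that the signal reveals II's move and that $S$ is convex. Then $S$ is approachable exactly when $S\cap T(q)\ne\emptyset$ for all $q\in Q$.*

This is proved together with Theorem 4.

**5. Signals of rank $rs$.** Here a single signal need not identify either move, but it yields an unbiased estimate of the payoff.

THEOREM 4. *Suppose that $\mathscr I$ has rank $rs$ and that $S$ is convex. Then $S$ is approachable exactly when $S\cap T(q)\ne\emptyset$ for all $q\in Q$.*

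*Proof.* If $S$ is approachable, then (1) shows that the compact sets $S$ and $T(q)$ are at distance zero, so they meet.

Conversely, suppose that $S$ meets every $T(q)$. As $\mathscr I$ maps $\mathbb R^t$ onto $\mathbb R^{rs}$, we can solve, one coordinate at a time, for vectors $\varphi(1),\dots,\varphi(t)\in\mathbb R^N$ with

$$\sum_k e_{(i,j),k}\,\varphi(k)=g(i,j)\qquad\text{for all } i,j.\tag{3}$$

Put $V_n=\varphi(a_n)$. These vectors are bounded, $V_n$ is known to I after play $n$, and

$$E_nV_n=E_nY_n=g(p_n,q_n).\tag{4}$$

Fix for each $z$ a pair $(p,y)$ as in Lemma 2. Player I starts with $Z_0=0$. At play $n$ he takes the pair $(p_n,y_n)$ belonging to $z=Z_{n-1}$, uses $p_n$, and afterwards sets

$$Z_n=Z_{n-1}+V_n-y_n .$$

By induction $Z_n$ is a function of $a_1,\dots,a_n$, so this is a strategy. Whatever II does, (2) and (4) give

$$Z_{n-1}\cdot E_n(V_n-y_n)\le0,\qquad E_n(Y_n-V_n)=0 .$$

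Lemma 1 thus applies both to $V_n-y_n$ and to $Y_n-V_n$. Since $\bar y_n\in S$ by convexity,

$$d(\bar Y_n,S)\le|\bar Y_n-\bar V_n|+|\bar V_n-\bar y_n|\to0\tag{5}$$

with probability one. $\blacksquare$

*Proof of Theorem 3.* Repeat the proof with $V_n=g(p_n,j_n)$. This too is bounded, is known to I after play $n$, and satisfies (4), and no other property of $V_n$ was used. $\blacksquare$

The proof of Theorem 4 gives somewhat more than was stated. The rank enters only through (3), so the theorem holds whenever that linear system is solvable. The strategy also succeeds if II may choose $q_n$ as a function of all earlier moves and signals, because (4) is unaffected. Finally, let $c=\max\{|\varphi(k)-x|:1\le k\le t,\ x\in C_G\}$. Then the inequality in (5) and Lemma 1 give

$$E\,d(\bar Y_n,S)^2\le 4c^2/n$$

against every such opponent.
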